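# Regular Refinement Operators for $\mathcal{ALC}$: Completeness Is Undecidable and Excludes Properness

Claude

*Autonomous unpublished manuscript*

**Abstract** Concept learners for description logics search with refinement operators, which are written down as syntactic rules and proved complete by hand. We establish limits of this method for $\mathcal{ALC}$. Signatures are finite and contain a role, and completeness refers to the empty TBox unless stated otherwise. If the refinements of $\top$ form a regular tree language, an operator cannot be both proper and weakly complete. For operators given by finitely many variable-free rewrite rules and one rule that adds a conjunct, completeness, weak completeness, and the ability to solve every solvable learning problem are each $\Pi^0_2$-complete. We also study the operator scheme of Lehmann and Hitzler, without its steps along the concept hierarchy. Its completeness is PSPACE-complete for finite sets of seed concepts and undecidable for regular ones. Modulo a TBox, it is undecidable for one fixed signature and finite seed set. Finally, we show that their 2007 operator is incomplete.

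## 1 Introduction

Ontologies are expensive to write, and learning class definitions from examples is an established way to assist their authors. Many learners follow Inductive Logic Programming: they start from the top concept and specialise it with a *refinement operator* until it fits the examples. The operator determines what can be learned. It should be *complete*, so that no solution is missed, and *proper*, so that no step leaves the meaning of a hypothesis unchanged.

Lehmann and Hitzler [15] based their learner for $\mathcal{ALC}$ on an operator $\rho_\downarrow$ that is given by a few rewrite rules and an inductively defined set $M$ of concepts. They had shown that no finite operator is both proper and weakly complete [14], so they admitted infinitely many refinements. They suspected that syntactic rules would still be unable to achieve properness without losing completeness [15, Section 3.2], and used a reasoner to enforce it. Completeness was argued by hand, and the correctness of the learner was derived from it.

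This leaves two basic questions for anyone who designs an operator. Can syntactic rules be proper and complete? And can one tell whether given rules are complete? We call an operator *regular* if its refinements of $\top$ are generated by a regular tree grammar. This covers $\rho_\downarrow$ and all finite operators. Our results, for finite signatures with at least one role, are:

1. Over the empty TBox, no regular operator is both proper and weakly complete (Theorem 1). This confirms the suspicion of [15] for all regular definitions.
2. For operators given by finitely many variable-free rules and one rule that adds a conjunct, completeness and weak completeness over the empty TBox are $\Pi^0_2$-complete. So is correctness of the learner on problems that may contain a TBox (Theorem 2). No computable function bounds how much longer than necessary the solutions of complete operators are (Theorem 3).
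3. For operators built like $\rho_\downarrow$ from a set $M$, without steps along the concept hierarchy, completeness over the empty TBox is PSPACE-complete for finite $M$ and undecidable for regular $M$ (Theorems 4 and 5). Modulo a TBox it is undecidable for a fixed signature and a fixed finite $M$ (Theorem 6).

The difficulty also arises in practice. The operator $\rho_\downarrow$, as printed in [15], is not weakly complete, and its learner fails on a solvable problem with two examples.

Section 2 fixes notation. Sections 3, 4 and 5 prove the three groups of results, and Section 6 examines $\rho_\downarrow$. Sections 7 and 8 discuss earlier work and open questions.

## 2 Preliminaries

### 2.1 Description Logics

A signature consists of finite sets $N_C$ of concept names and $N_R$ of roles. We assume a role $r\in N_R$, while $N_C$ may be empty. Outside Sections 5.3 and 6 the signature is arbitrary but fixed.

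Concepts are in negation normal form. They are built from $\top$, $\bot$ and the *literals* $A$, $\neg A$ by binary $\sqcap$ and $\sqcup$ and the *restrictions* $\exists s.C$ and $\forall s.C$. Literals count as leaves, so specialising a subconcept specialises the whole concept. We write $\neg C$ for the negation normal form of the negation of $C$. The empty conjunction is $\top$ and the empty disjunction is $\bot$. The *length* $|C|$ is the number of symbols in $C$, and its *depth* is the nesting depth of restrictions. A concept is *valid* if it is equivalent to $\top$.

The semantics is standard, and $\sqsubseteq$ and $\equiv$ without subscript refer to the empty TBox. We use bisimulation invariance, compactness, canonical models, the finite model property, decidability of instance checks, and membership of subsumption in PSPACE [1,4].

Some elements will be needed repeatedly. They satisfy no concept name and have only $r$-successors. The element $p_0$ has no successor, the only successor of $p_{n+1}$ is $p_n$, and the only successor of $\omega$ is $\omega$. Let $\mathsf{Plain}$ be the conjunction of all $\neg A$ with $A\in N_C$ and all $\forall s.\bot$ with $s\neq r$. Put $\mathsf{Blank}=\mathsf{Plain}\sqcap\exists r.\top$ and

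$$\pi_0=\mathsf{Plain}\sqcap\forall r.\bot,\qquad \pi_{n+1}=\mathsf{Blank}\sqcap\forall r.\pi_n,\qquad U_0=\top,\qquad U_{n+1}=\mathsf{Blank}\sqcap\forall r.U_n .$$

Induction on $n$ shows that every instance of $\pi_n$ is bisimilar to $p_n$, and that

$$\text{every instance of }U_n\text{ agrees with }\omega\text{ on all concepts of depth less than }n.\tag{1}$$

### 2.2 Learning, Refinement Operators and Grammars

**Definition 1 (learning problem).** A *learning problem* consists of a knowledge base $\mathcal K$ over the signature and finite sets $E^+$ and $E^-$ of objects. The knowledge base may contain concept inclusions and assertions with complex concepts. A concept $C$ is a *solution* if $\mathcal K\models C(a)$ for all $a\in E^+$ and $\mathcal K\not\models C(b)$ for all $b\in E^-$.

A (downward) *refinement operator* $\rho$ maps each concept to a set of concepts subsumed by it. We write $\rho^*(C)$ for the set of concepts obtained from $C$ in zero or more steps. The members of $\rho^*(\top)$ are called *reachable*.

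**Definition 2.** An operator $\rho$ is

- *proper* if $D\in\rho(C)$ implies $D\not\equiv C$;
- *complete* if, whenever $C\sqsubseteq D$, some member of $\rho^*(D)$ is equivalent to $C$;
- *weakly complete* if every concept is equivalent to a reachable one;
- *correct* if every learning problem that has a solution has a reachable one.

(Weak) completeness *modulo a TBox* $\mathcal T$ is defined with $\sqsubseteq_{\mathcal T}$ and $\equiv_{\mathcal T}$ instead.

Completeness implies weak completeness, which implies correctness. Correctness says that an exhaustive search from $\top$ succeeds on every solvable problem.

A *grammar* is a regular tree grammar. It has a start symbol and finitely many productions $X\to C$, where $C$ is a concept that may have nonterminals as leaves. Occurrences of nonterminals are expanded independently. A *form* is any expression derivable from the start symbol, possibly with nonterminals left in it.

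**Definition 3 (regular).** A set of concepts is *regular* if a grammar generates it. An operator $\rho$ is *regular* if $\rho(\top)$ is regular.

If $L$ is regular, then so is $\{\neg C\mid C\in L\}$, by dualising all constructors in the productions.

## 3 Properness of Regular Operators

We show that a grammar which generates enough non-valid concepts must also generate a valid one. Ordinary pumping does not suffice, because it gives no control over the meaning of the pumped concept. We work with negated concepts and use a replacement that can only specialise.

For finite $S\subseteq\mathbb N$, let $t_S$ be an element that satisfies $\mathsf{Plain}$ and has the $r$-successors $p_n$ for $n\in S$. Put

$$\chi_S=\mathsf{Plain}\ \sqcap\ \mathop{\sqcap}_{n\in S}\exists r.\pi_n\ \sqcap\ \forall r.\bigsqcup_{n\in S}\pi_n .$$

The instances of $\chi_S$ are exactly the elements bisimilar to $t_S$. Hence $\chi_S$ is false at $t_{S'}$ for $S'\ne S$, and

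$$\text{every satisfiable concept subsumed by }\chi_S\text{ is equivalent to }\chi_S.\tag{2}$$

Consider a grammar with $k$ nonterminals in the usual normal form, where each right-hand side is $\top$, $\bot$, a literal, or one constructor applied to nonterminals. Let $\Phi(S)$ be the set of nonterminals that generate some concept which is false at $t_S$.

**Lemma 1.** *Suppose that the grammar generates only satisfiable concepts, among them a concept $C\equiv\chi_S$. Then there is $B(S)\subseteq S$ with $|B(S)|\le 2^k$ such that $C$ holds at $t_{S'}$ whenever $B(S)\subseteq S'\subseteq S$ and $\Phi(S')=\Phi(S)$.*

*Proof.* Fix a derivation of $C$. Call a node of the syntax tree *outer* if it does not lie in the filler of a restriction. The outer nodes form a binary tree whose leaves are $\top$, $\bot$, literals and restrictions. For an outer node $v$, let $C_v$ be its subconcept and $X_v$ its nonterminal.

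Call an outer node $w$ *replaceable* if it has a proper ancestor $v$ such that:

- $v$ is a conjunction with children $v'$ and $v''$, in either order;
- $w$ is $v''$ or lies below $v''$;
- $X_v=X_w$ and $X_{v'}\in\Phi(S)$.

In this situation $X_{v'}$ generates a concept $D$ that is false at $t_S$. The conjunction of $D$ and $C_{v''}$, in the appropriate order, is generated by $X_w$ and is false at $t_S$. Substitute such a conjunction for $C_w$ simultaneously at all topmost replaceable nodes $w$. The result $C^\dagger$ is generated by the grammar.

We claim that $C^\dagger\sqsubseteq C$. Let $C$ be false at an element $d$. Call an outer node *failing* if the subconcepts of $C$ at this node and at all its ancestors are false at $d$. We show by induction from below that $C^\dagger_u$ is false at $d$ for every failing node $u$ that does not lie strictly below a replaced node.

- If $u$ was replaced, then $C^\dagger_u$ has the conjunct $C_{v''}$, where $v''$ is $u$ or an ancestor of $u$. This conjunct is false at $d$.
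- Any other leaf is unchanged.
- Any other disjunction has two failing children, and any other conjunction has at least one.

The root is failing, so the claim follows.

Since $C^\dagger$ is satisfiable, it holds at $t_S$ by (2). Starting at the root of $C^\dagger$, *select* both children of each selected conjunction, and one child that is true at $t_S$ of each selected disjunction. All selected nodes are true at $t_S$, so no replaced node is selected. Thus all selected nodes are outer nodes of $C$, and none of them is replaceable.

Let $N$ consist of the selected nodes $u$ such that $u$ and all its ancestors have nonterminals in $\Phi(S)$. On any path in $N$, the nodes with two children in $N$ have distinct nonterminals, since otherwise the lower one would be replaceable. Hence $N$ has at most $2^k$ leaves. For each existential restriction in $N$, choose a successor $p_n$ of $t_S$ that witnesses it, and put $n$ into $B(S)$.

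Now let $S'$ be as in the statement. If $X_u\notin\Phi(S)=\Phi(S')$, then $C_u$ holds at $t_{S'}$. The outer leaves of $C$ that belong to $N$ also hold at $t_{S'}$: literals and universal restrictions survive the deletion of successors, and the existential restrictions have kept their witnesses. Induction over the selected nodes shows that $C$ holds at $t_{S'}$. ∎

**Theorem 1.** *Over the empty TBox, every weakly complete regular operator refines $\top$ to a valid concept in one step. In particular, it is not proper.*

*Proof.* Otherwise $L=\{\neg D\mid D\in\rho(\top)\}$ is a regular set of satisfiable concepts. For each $S$, some refinement chain leads from $\top$ to an equivalent of $\neg\chi_S$. Its first step $D$ satisfies $\neg D\sqsubseteq\chi_S$, so $\neg D\equiv\chi_S$ by (2). Therefore Lemma 1 applies to a grammar for $L$ and to every $S$.

Let $m=2^k$ and choose $S_0$ with $m^2+m$ elements. For $j<m$, obtain $S_{j+1}$ from $S_j$ by deleting one element outside $B(S_0)\cup\dots\cup B(S_j)$. This is possible because $|S_j|>m^2$. As $\Phi$ takes at most $m$ values, there are $i<j\le m$ with $\Phi(S_i)=\Phi(S_j)$. We have $B(S_i)\subseteq S_j\subsetneq S_i$. By Lemma 1, $\chi_{S_i}$ holds at $t_{S_j}$, a contradiction. ∎

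## 4 Deciding Completeness

We now give up properness and ask whether completeness can be verified. Rewrite rules with variables can simulate computations directly, so we consider a much weaker formalism.

**Definition 4 (rule operator).** A *rule operator* $\rho$ is given by a concept $C_0$ and finitely many rules $E\rightsquigarrow E'$, where $E$ and $E'$ are concepts with $E'\sqsubseteq E$. The set $\rho(C)$ consists of $C\sqcap C_0$ and all concepts obtained from $C$ by replacing one occurrence of a left-hand side with the corresponding right-hand side.

Every set $\rho(C)$ is finite. In the operators constructed below, the whole search space $\rho^*(\top)$ is a regular set. The difficulty thus comes from the semantics of $\mathcal{ALC}$.

### 4.1 Encoding Computations

A *machine* has two counters, finitely many states, and finitely many instructions $(q,o_1,o_2,q')$. An operation $o=(u,v,Z)$ has $u,v\in\{0,1\}$ and $Z\in\{\{0\},\mathbb N\}$. It changes a counter from $z+u$ to $z+v$, for any $z\in Z$. This covers increments, decrements, zero tests and doing nothing.

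There is a start state $q_0$, and the only instruction leaving it applies $(0,0,\{0\})$ to both counters. There is also a signal state. A number $n\ge1$ is a *signal time* if some computation of $n$ steps from $(q_0,0,0)$ ends in the signal state.

Two counters suffice to simulate any program [17], so the existence of a signal time is undecidable. The existence of infinitely many is $\Pi^0_2$-hard. Indeed, a machine can run a given program on the inputs $0,1,2,\dots$ and signal whenever it halts, and totality of programs is $\Pi^0_2$-complete [19].

A *script* $\sigma$ of length $n\geq 1$ has two parts. The first is a sequence of $n$ instructions that form a path from $q_0$ to the signal state. The second is a number $z_{j,k}\in Z$ for the operation $(u,v,Z)$ of the $j$-th instruction on counter $k$, for all $j$ and $k$. Put $\mathit{in}_{j,k}=z_{j,k}+u$ and $\mathit{out}_{j,k}=z_{j,k}+v$. The script is *faithful* if $\mathit{out}_{j,k}=\mathit{in}_{j+1,k}$ for all $j<n$ and both $k$. A faithful script of length $n$ exists iff $n$ is a signal time.

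We will generate all scripts by a grammar and let interpretations detect the unfaithful ones. As in [8], concept names are simulated by the heights of successors. Let the *marks* $T,F_1,F_2,G_1,G_2,A_0,A_1,A_2$ be the concepts

$$\exists r.(\exists r^h.\top\sqcap\forall r^{h+1}.\bot)\qquad(h=0,\dots,7),$$

in this order. Indices of $A$ are read modulo 3. Put $H=\exists r^8.\top$. No mark holds at an instance of $\forall r.H$. Define

$$\bigcirc C=\exists r.H\ \sqcap\ \forall r.(\neg H\sqcup C)\ \sqcap\ \Big(\big(T\sqcap\forall r.(\neg H\sqcup T)\big)\sqcup\big(\mathsf{Plain}\sqcap\forall r.(H\sqcap\neg T)\big)\Big).$$

The argument $C$ occurs only once. At $\omega$, all marks are false and $\bigcirc C$ has the truth value of $C$.

A *test interpretation* consists of $p_0,\dots,p_7$ and an infinite $r$-path $e_1,e_2,\dots$. Each $e_i$ has an $r$-edge to $p_0$ and may have $r$-edges to any of $p_1,\dots,p_7$. Thus $T$ holds at every $e_i$, the other marks can be placed freely on the path, and $\bigcirc C$ holds at $e_i$ iff $C$ holds at $e_{i+1}$.

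For a script $\sigma$ of length $n$ define the following concepts, where $u$ and $v$ belong to the operation of instruction $j$ on counter $k$:

$$\begin{aligned}
R_{j,k}&=\bigcirc^{z_{j,k}}\big(\bigcirc^{u}(\neg T\sqcup\neg A_{j-1})\sqcap\bigcirc^{v+1}(\neg T\sqcup A_j)\big),\\
K_{j,k}&=\big((T\sqcap\neg F_k\sqcap\neg G_k)\sqcup R_{j,k}\big)\sqcap(F_k\sqcup\bigcirc\neg G_k),\\
W_j&=K_{j,1}\sqcap K_{j,2}\sqcap(G_1\sqcup G_2\sqcup\bigcirc W_{j+1}),\qquad W_{n+1}=\neg T,\\
P_\sigma&=\neg G_1\sqcap\neg G_2\sqcap W_1 .
\end{aligned}$$

Intuitively, $F_k$ followed by $G_k$ points to two consecutive steps that disagree about counter $k$.

**Lemma 2.** *From a machine one can compute a grammar, with start symbol $P$, that generates exactly the concepts $P_\sigma$. Moreover:*

*(a) Every $P_\sigma$ holds at $\omega$. Every form that still contains a nonterminal is false at $\omega$ when its nonterminals are read as $\bot$.*

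*(b) If $\sigma$ is faithful and has length $n$, then $P_\sigma\sqsubseteq\neg T\sqcap U_n$, and $P_\sigma$ has depth at most $2n+9$.*

*(c) If $\sigma$ is not faithful, then $P_\sigma$ holds at $e_1$ in some test interpretation.*

*Proof.* For the concepts $R_{j,k}$, use one nonterminal $R$ for each operation and each value of $j$ modulo 3. It produces the bracketed conjunction and, if $Z=\mathbb N$, also $\bigcirc R$. For the concepts $W_j$, use one nonterminal for each state and each value of $j$ modulo 3. Each instruction leaving that state gives a production of the displayed shape. If the instruction enters the signal state, it gives a second production with $\neg T$ in place of $W_{j+1}$. The production for $P$ is the last displayed line.

(a) At $\omega$, each right-hand side has the truth value of the conjunction of its nonterminals. Both assertions follow by induction on derivations.

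(b) Suppose that $P_\sigma\sqcap T$ holds at $d_1$. Choose a maximal sequence $d_1,d_2,\dots$ in which each $d_{i+1}$ is an $r$-successor of $d_i$ satisfying $H$. Whenever $d_i$ satisfies $T\sqcap\bigcirc C$, the element $d_{i+1}$ exists and satisfies $T\sqcap C$.

Follow the concepts $W_j$ along this sequence. Since $W_{n+1}=\neg T$, and neither $G_1$ nor $G_2$ holds at $d_1$, there are $1\le j<n$ and $k$ such that $d_j$ satisfies $T\sqcap W_j$ and $d_{j+1}$ satisfies $T\sqcap W_{j+1}\sqcap G_k$. The last conjunct of $K_{j,k}$ forces $F_k$ at $d_j$. Hence $R_{j,k}$ holds at $d_j$ and $R_{j+1,k}$ holds at $d_{j+1}$. They force $A_j$ at position $j+1+\mathit{out}_{j,k}$ and $\neg A_j$ at position $j+1+\mathit{in}_{j+1,k}$. These positions coincide, a contradiction. So $P_\sigma\sqsubseteq\neg T$.

Next let $d$ satisfy $\neg T\sqcap W_j$ with $j\le n$. Then $d$ satisfies $R_{j,1}$, and hence some concept $\bigcirc C$. As $T$ is false, $d$ satisfies $\mathsf{Blank}\sqcap\forall r.(H\sqcap\neg T)$. In particular no mark holds at $d$, so $\bigcirc W_{j+1}$ does. This shows

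$$\neg T\sqcap W_j\sqsubseteq\mathsf{Blank}\sqcap\forall r.(\neg T\sqcap W_{j+1}),$$

and $P_\sigma\sqsubseteq U_n$ follows.

Finally, counters are at most $j$ after $j$ steps. So $\bigcirc$ is nested at most $2n$ times. The marks and $H$ have depth at most 9, which gives the bound on the depth.

(c) Let $\mathit{out}_{j,k}\neq\mathit{in}_{j+1,k}$. Place $F_k$ at $e_j$ and $G_k$ at $e_{j+1}$, and no other $F$- or $G$-marks. Place $A_{j-1}$ nowhere, $A_{j+1}$ at all $e_i$, and $A_j$ only at position $j+1+\mathit{out}_{j,k}$. Then $R_{j,k}$ holds at $e_j$ and $R_{j+1,k}$ holds at $e_{j+1}$. Therefore $K_{i,1}\sqcap K_{i,2}$ holds at $e_i$ for all $i\le j+1$. So $W_{j+1}$ holds at $e_{j+1}$, and by backward induction $P_\sigma$ holds at $e_1$. ∎

### 4.2 Constructing the Operator

The operator below can describe anything that differs visibly from $\omega$. To say that an element resembles $\omega$ up to a large depth, it needs a long faithful script.

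For $m\ge8$, let $\mathcal P_m$ be the learning problem with

$$\mathcal K=\{U_m\sqsubseteq\forall r.U_m,\ \ (\neg U_m)(a),\ \ U_m(b)\},\qquad E^+=\{a\},\qquad E^-=\{b\}.$$

It has the solution $\neg U_m$, of length $O(m)$.

**Lemma 3.** *From a machine one can compute a rule operator $\rho$ such that:*

*(a) If there are infinitely many signal times, then $\rho$ is complete.*

*(b) If $C$ is a reachable solution of $\mathcal P_m$, then there is a signal time $n$ with $m\le 2n+10$ and $n\le|C|$.*

*Proof.* Extend the grammar of Lemma 2 by a nonterminal $Y$ that generates all concepts, and by

$$Q\to P\mid X\sqcap Y,\qquad X\to\neg\mathsf{Blank}\mid\exists r.X,$$

with start symbol $Q$. Dualise all productions and replace each $\bot$ in them by $\bot\sqcup\bot$. Then encode the $i$-th nonterminal ($i\ge1$) by the valid concept $\top\sqcup\exists r^i.\bot$. The encoded productions are the rules of $\rho$, and $C_0$ is the encoded start symbol. The rules specialise, because their left-hand sides are valid.

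In a reachable concept, $\exists r.\bot$ occurs only inside encoded nonterminals, so the rules apply exactly to these. Hence every reachable concept is a conjunction of $\top$ and encoded duals of forms $Q_1,\dots,Q_l$. It is equivalent to $\neg(Q_1\sqcup\dots\sqcup Q_l)$, with nonterminals read as $\bot$. Conversely, for any $D$ and any concepts $Q_i$ generated by $Q$, the set $\rho^*(D)$ contains an equivalent of $D\sqcap\neg(Q_1\sqcup\dots\sqcup Q_l)$.

(a) It suffices to write an arbitrary concept $E$ as a disjunction of concepts generated by $Q$. Choose a faithful script $\sigma$ whose length $n$ exceeds the depth of $E$, and then $m\ge n$ exceeding the depth of $P_\sigma$. By (1) and Lemma 2, we have $U_m\sqsubseteq P_\sigma\sqsubseteq U_n$. Put

$$E'=\bigsqcup_{i<m}(\exists r^i.\neg\mathsf{Blank}\sqcap E)\ \equiv\ \neg U_m\sqcap E .$$

If $E$ is false at $\omega$, then $U_m\sqsubseteq\neg E$ by (1), so $E\equiv E'$. Otherwise $U_n\sqsubseteq E$, and $E\equiv E'\sqcup P_\sigma$.

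(b) Write $C\equiv\neg(Q_1\sqcup\dots\sqcup Q_l)$ as above. In every model of $\mathcal K$, the object $b$ is bisimilar to $\omega$. So some $Q_i$ holds at $\omega$. All forms derived from $X\sqcap Y$ are false there. By Lemma 2(a), $Q_i=P_\sigma$ for some script $\sigma$, and its length $n$ is at most $|C|$.

No element of a test interpretation satisfies $U_m$, and neither does any of $p_0,\dots,p_{m-1}$. Adding $\omega$ as $b$, we obtain models of $\mathcal K$ in which $a$ is $p_{m-1}$, or the element $e_1$ of any test interpretation. So $P_\sigma$ is false at all these elements. By Lemma 2(c), $\sigma$ is faithful. Since $p_{m-1}$ satisfies $U_{m-1}$, (1) shows that $P_\sigma$ has depth at least $m-1$. Thus $m-1\le2n+9$. ∎

**Theorem 2.** *For every finite signature with a role, each of the following properties of rule operators is $\Pi^0_2$-complete: completeness, weak completeness (both over the empty TBox), and correctness.*

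*Proof.* Each property says that for all finite objects meeting a decidable condition there is a refinement chain meeting another one. So all three are in $\Pi^0_2$.

For hardness, take the operator of Lemma 3. If there are infinitely many signal times, it is complete and has all three properties. Otherwise $\mathcal P_m$ has no reachable solution for large $m$, and the operator has none of them. ∎

Consequently, no sound and effective proof system certifies all complete rule operators, and none certifies all incomplete ones. Completeness also gives no control over the length of solutions.

**Theorem 3.** *For every finite signature with a role and every computable $f:\mathbb N\to\mathbb N$ there is a complete rule operator with the following property. For infinitely many $m$, all reachable solutions of $\mathcal P_m$ are longer than $f(m)$, although $\mathcal P_m$ has a solution of length $O(m)$.*

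*Proof.* Let $g$ be computable and strictly increasing, with $g(n)\ge f(2n+11)$. Take a deterministic machine with signal times $n_1<n_2<\cdots$ that delays its signals so that $n_i>g^{(i)}(i)$, where $g^{(i)}$ is the $i$-th iterate. Its operator is complete by Lemma 3(a).

If $n_{i+1}\le g(n_i)$ held for all large $i$, then so would $n_i\le g^{(i)}(i)$. Hence $n_{i+1}>g(n_i)$ for infinitely many $i$. For such an $i$, put $m=2n_i+11$. By Lemma 3(b), every reachable solution of $\mathcal P_m$ has length at least $n_{i+1}>f(m)$. ∎

## 5 Seed Operators

The operator $\rho_\downarrow$ inserts disjunctions of concepts from a set $M$ at arbitrary positions. We isolate this mechanism and treat $M$ as a parameter. The steps of $\rho_\downarrow$ along the concept hierarchy are left out.

**Definition 5 (seed operator).** Let $M$ be a set of concepts, called *seeds*. A step of $\rho_M$ replaces one occurrence of a subconcept $E$ by $E\sqcap(C_1\sqcup\dots\sqcup C_n)$, where $n\ge0$ and all $C_i\in M$.

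Let $L(M)$ be the least set of concepts that contains $\top$ and $\bot$, is closed under $\sqcap$ and $\sqcup$, and contains all *decorated seeds*. These are obtained from a seed by conjoining any number of members of $L(M)$ to each of its subconcepts.

**Lemma 4.** *Every reachable concept of $\rho_M$ belongs to $L(M)$. If some finite disjunction of seeds is valid, then for all $E$ and all $C\in L(M)$, the set $\rho_M^*(E)$ contains an equivalent of $E\sqcap C$.*

*Proof.* The set $L(M)$ is closed under steps of $\rho_M$, which gives the first assertion. The second follows by induction on $C$. For $\top$ do nothing, and for $\bot$ use the empty disjunction. For a conjunction, add the conjuncts in turn. For a decorated seed, add the seed and refine its subconcepts. For $C_1\sqcup C_2$, add a disjunction consisting of two copies of the valid one. Then conjoin $C_1$ to each seed of the first copy and $C_2$ to each seed of the second. ∎

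### 5.1 Finite Seed Sets

A *branch* of a concept is the set of outer leaves reached by choosing both children of each conjunction and one child of each disjunction. A branch *holds* at $d$ if all its members do. A concept holds at $d$ iff one of its branches does. An outer leaf of a seed is *active at $d$* if it lies on a branch of that seed which holds at $d$.

**Lemma 5.** *Let $M$ be arbitrary, and let $d,d'$ be elements of an interpretation such that:*

- *every literal active at $d$ holds at $d'$;*
- *if $\exists s.D$ is active at $d$, then every $s$-successor of $d$ that satisfies $D$ is an $s$-successor of $d'$;*
- *if some $\forall s.D$ is active at $d$, then every $s$-successor of $d'$ is an $s$-successor of $d$.*

*Then every reachable concept that holds at $d$ holds at $d'$.*

*Proof.* Let a branch of a reachable concept hold at $d$. We claim that each of its members is $\top$, is a literal active at $d$, or arises from a restriction active at $d$ by specialising the filler. This follows by induction on refinement steps. A step inside a filler only specialises it. After a step at an outer node, each branch that holds at $d$ is an old branch, possibly joined with a branch of a seed. By the three assumptions, all these members hold at $d'$. ∎

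**Theorem 4.** *For finite $M$ and the empty TBox, $\rho_M$ is complete iff it is weakly complete iff the following hold for every element $d$ of every interpretation and every role $s$:*

*(i) every literal that holds at $d$ is active at $d$;*

*(ii) every $s$-successor of $d$ satisfies $D$ for some $\exists s.D$ that is active at $d$;*

*(iii) some restriction $\forall s.D$ is active at $d$.*

*For every finite signature with a role, deciding this is PSPACE-complete.*

*Proof.* Suppose that a condition fails at $d$. We add a modified copy $d'$ of $d$, without predecessors, to which Lemma 5 applies. A concept that holds at $d$ but not at $d'$ then refutes weak completeness.

- If (i) fails for a literal, flip that literal in the copy. It separates $d$ from $d'$.
- If (ii) fails, let $D_1,\dots,D_l$ be the fillers of the existential $s$-restrictions active at $d$. Keep only the $s$-successors that satisfy some $D_i$. Then $\exists s.(\neg D_1\sqcap\dots\sqcap\neg D_l)$ separates $d$ from $d'$.
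- The failure of (iii) is expressed by a concept, so we may take the interpretation finite. Choose $n$ such that no $s$-successor of $d$ satisfies $\pi_n$, and give $d'$ the additional $s$-successor $p_n$. Then $\forall s.\neg\pi_n$ separates $d$ from $d'$.

Conversely, assume (i)–(iii). By (iii), the disjunction of all seeds is valid. By Lemma 4 it suffices to show, by induction, that every concept is equivalent to a member of $L(M)$. The cases $\top,\bot,\sqcap,\sqcup$ are immediate.

Conjoining $\bot$ to all outer leaves outside a branch turns a seed into an equivalent of the conjunction of that branch. By (i), a literal is equivalent to the disjunction of the branches containing it. For $\exists s.C$, take all pairs of a branch and a member $\exists s.D$ of it, and replace this member by $\exists s.(D\sqcap C)$. Each resulting conjunction implies $\exists s.C$, and by (ii) their disjunction is implied by $\exists s.C$. The same construction works for $\forall s.C$, using (iii).

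For the complexity, let $\mathit{act}(v)$ be the conjunction of an outer leaf $v$ with the other child of each conjunction on the path from the root to $v$. It holds exactly where $v$ is active. The three conditions become

$$\ell\sqsubseteq\bigsqcup_{v=\ell}\mathit{act}(v),\qquad \exists s.A\sqsubseteq\bigsqcup_{v=\exists s.D}\big(\mathit{act}(v)\sqcap\exists s.(D\sqcap A)\big),\qquad \top\sqsubseteq\bigsqcup_{v=\forall s.D}\mathit{act}(v),$$

where $\ell$ ranges over literals and $A$ is a fresh concept name. These are subsumptions of polynomial size.

For hardness, let $M$ consist of all literals and of $\exists s.\top$ and $\forall s.C$ for all roles $s$. The conditions hold iff $C$ is valid. Validity is PSPACE-hard even with one role and no concept names [8]. ∎

### 5.2 Regular Seed Sets

In [15], the fillers of the universal seeds are defined inductively. This freedom alone makes completeness undecidable.

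**Theorem 5.** *For every finite signature with a role, it is undecidable, given a grammar for $M$, whether $\rho_M$ is complete over the empty TBox. The same holds for weak completeness.*

*Proof.* Given a machine, let $M$ consist of all literals, all $\exists s.\top$, all $\forall s.\top$ with $s\ne r$, and the concepts $\forall r.\neg(T\sqcap P_\sigma)$ for all scripts $\sigma$. A grammar for $M$ can be computed by Lemma 2.

If there is a signal time, then one of the last seeds is valid by Lemma 2(b). A finite subset of $M$ then meets the conditions of Theorem 4, so $\rho_M$ is complete.

Otherwise, choose for every script a test interpretation as in Lemma 2(c). In their disjoint union, let a new element $d$ have all the elements $e_1$ as its $r$-successors. No universal $r$-restriction is active at $d$. Let $d'$ be a copy of $d$ with the additional $r$-successor $p_0$. By Lemma 5, no reachable concept is equivalent to $\forall r.\exists r.\top$. ∎

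### 5.3 Adding a TBox

A TBox can make seeds dispensable, and a designer may wish to drop them. Whether this is safe cannot be decided in general.

**Theorem 6.** *There are a finite signature with one role and a finite seed set $M$ such that it is undecidable, given a TBox $\mathcal T$ over this signature, whether $\rho_M$ is complete modulo $\mathcal T$. The same holds for weak completeness.*

*Proof.* The usual encoding of a universal Turing machine by tiles (see [5]) gives a finite set $\Theta$ and relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$ for which the following is undecidable. Given a word $t_0\dots t_l$ over $\Theta$, is there a *tiling* $\tau:\mathbb N^2\to\Theta$ with $\tau(0,j)=t_j$ for $j\le l$, and with $(\tau(i,j),\tau(i+1,j))\in\mathit{Hor}$ and $(\tau(i,j),\tau(i,j+1))\in\mathit{Ver}$ for all $i,j$?

*The operator.* The *labels* are $x$, $y$, and the *cells* $(c,t,f)$ with index $c\in\mathbb Z_4$, tile $t\in\Theta$ and flag $f\in\{0,1\}$. A cell is even or odd according to its index. Let $\preceq$ be the partial order whose strict pairs are $x\prec y$ and, for even $c$,

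$$(c,t,f)\prec(c+1,t',f)\ \text{ if }(t,t')\in\mathit{Hor},\qquad (c,t,f)\prec(c-1,t',f)\ \text{ if }(t',t)\in\mathit{Hor}.$$

The signature has the role $r$ and a concept name $[Z]$ for each set $Z$ of labels. Let ${\uparrow}\lambda=\{\mu\mid\lambda\preceq\mu\}$. Let $Z_c$ be the set of cells with flag 1 and index $c$ or $c+1$. The seeds are

$$[{\uparrow}\lambda]\ \ (\lambda\text{ a label}),\qquad \exists r.\top,\qquad\forall r.\top,\qquad\exists r.[Z_c]\ \ (c\text{ even}),\qquad\forall r.(\neg[Z_c]\sqcup\top)\ \ (c\text{ odd}).$$

Let $L$ be generated from $\top$, $\bot$ and the names $[{\uparrow}\lambda]$ by $\sqcap$, $\sqcup$, $\exists r$, $\forall r$, and the two further constructors $\exists r.([Z_c]\sqcap C)$ for even $c$ and $\forall r.(\neg[Z_c]\sqcup C)$ for odd $c$. Up to equivalence, $L=L(M)$. The only case that needs checking is a decoration of $\neg[Z_c]$, where

$$\forall r.((\neg[Z_c]\sqcap C)\sqcup D)\equiv\forall r.(\neg[Z_c]\sqcup D)\sqcap\forall r.(C\sqcup D).$$

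*The TBox.* Given the word, let $\mathcal T$ state the following, all of which is expressible in $\mathcal{ALC}$:

1. Every element satisfies exactly one name $[\{\lambda\}]$. We call $\lambda$ its label. The element satisfies $[Z]$ iff $\lambda\in Z$.
2. All successors of an $x$-element are even cells, and all successors of a $y$-element are odd cells.
3. Every cell has a cell among its successors. If $(c',t',f')$ is a successor of $(c,t,f)$, then $c'=c$, $f'=0$ and $(t,t')\in\mathit{Ver}$.
4. Every even cell has an $x$-successor, and no odd cell has one.
5. Every $x$-element has a successor $(0,t_0,1)$ that starts a path of cells with tiles $t_0,\dots,t_l$.

*Suppose that there is a tiling $\tau$.* Build a model of $\mathcal T$ with the elements $x$, $y$ and $(i,j)\in\mathbb N^2$. The element $(i,j)$ has index $i \bmod 4$ and tile $\tau(i,j)$, and its flag is 1 iff $j=0$. There are edges $(i,j)\to(i,j+1)$. For even $i$ there are edges $x\to(i,0)$ and $(i,j)\to x$. For odd $i$ there are the same edges with $y$ in place of $x$.

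Relate $x$ to $y$, and for even $i$ relate $(i,j)$ to its neighbours $(i\pm1,j)$. By induction, every concept in $L$ is preserved along these pairs:

- The labels of each pair are ordered by $\preceq$.
- For a pair of cells, the successors match in the obvious way, and none of them lies in any $Z_c$.
- For the pair $(x,y)$, match a successor $(i,0)$ of either element with the successor $(i+1,0)$ of the other. If $(i,0)$ lies in $Z_c$, where $c$ has the parity of $i$, then so does $(i+1,0)$.

Hence $[\{x\}]$ is not $\mathcal T$-equivalent to a reachable concept, and $\rho_M$ is not weakly complete modulo $\mathcal T$.

*Suppose that there is no tiling.* Consider the canonical model of $\mathcal T$, whose elements are the maximal $\mathcal T$-satisfiable sets of concepts. Write $d\le e$ if $d\cap L\subseteq e$. Then $d\le e$ implies:

(α) The label of $d$ is $\preceq$ the label of $e$.

(β) For each successor $d'$ of $d$ there is a successor $e'\ge d'$ of $e$. If $d'$ lies in $Z_c$ with $c$ even, then $e'$ can be chosen in $Z_c$.

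(γ) For each successor $e'$ of $e$ there is a successor $d'\le e'$ of $d$. If $e'$ lies in $Z_c$ with $c$ odd, then $d'$ can be chosen in $Z_c$.

Property (α) holds because $L$ contains the names $[{\uparrow}\lambda]$. For (β), the set $d'\cap L$ is closed under $\sqcap$, and $e$ contains $\exists r.([Z_c]\sqcap C)$ for each of its members $C$. Compactness gives $e'$. For (γ), the set $L\setminus e'$ is closed under $\sqcup$, and for none of its members $C$ does $d$ contain $\forall r.(\neg[Z_c]\sqcup C)$. Compactness gives $d'$. The cases without $Z_c$ use $\exists r.C$ and $\forall r.C$.

Assume that $d\le e$ and that their labels differ. If they are cells, then $d$ is even and $e$ is odd, so statement 4, (β) and (α) give a related pair with labels $x$ and $y$. We may therefore assume that $d$ and $e$ have these labels.

Let $d_0$ be the successor of $d$ given by statement 5. Applying (β) and (γ) alternately, we obtain

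$$d_0\le d_1\ge d_2\le d_3\ge\cdots,$$

where $d_i$ is a successor of $d$ for even $i$ and of $e$ for odd $i$, and $d_{i+1}$ lies in $Z_{i\bmod 4}$. By statement 2, $d_i$ has index $i\bmod4$.

By statements 3 and 5, $d_0$ starts an infinite path of cells whose tiles begin with the given word. Using (β) and (γ), match it with a path from $d_1$, match that with a path from $d_2$, and so on. By (α) and statement 3, the $i$-th path consists of cells of index $i\bmod 4$. Their tiles respect $\mathit{Ver}$ by statement 3. They respect $\mathit{Hor}$ by (α), since $c+1\ne c-1$ in $\mathbb Z_4$. This is a tiling, a contradiction.

So $d\le e$ implies that $d$ and $e$ contain the same literals. Let $\ell$ be a literal. For each $d$ containing $\ell$, the set $d\cap L$ entails $\ell$ under $\mathcal T$. By compactness, some $C_d\in d\cap L$ satisfies $C_d\sqsubseteq_{\mathcal T}\ell$. By compactness again, $\ell$ is $\mathcal T$-equivalent to a finite disjunction of concepts $C_d$. As $L$ is closed under all constructors, every concept is $\mathcal T$-equivalent to a member of $L$. The seed $\forall r.\top$ is valid, so $\rho_M$ is complete modulo $\mathcal T$ by Lemma 4. ∎

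## 6 Evaluation of a Published Operator

The set $M$ of [15] contains certain literals and the concepts $\exists r.\top$, and is closed under prefixing $\forall r$. It does not contain $\forall r.\top$. Condition (iii) of Theorem 4 suggests looking for an element at which no universal seed holds.

**Proposition 1.** *For $N_C=\{A,B\}$ and $N_R=\{r\}$, the operator $\rho_\downarrow$ of [15] is not correct, even on problems with an empty TBox. In particular, it is not weakly complete.*

*Proof.* Call a concept *headed* if it is $\bot$, a literal, an existential restriction, a universal restriction with a headed filler, or a conjunction with a headed conjunct. All members of $M$ are headed, as are the fillers of their universal restrictions. Every case of [15, Figure 1] refines a headed concept to a headed one. By induction on refinement steps, all universal restrictions in reachable concepts have headed fillers.

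Let $E^+=\{a\}$ and $E^-=\{b\}$, and let $\mathcal K$ consist of the assertions

$$(\forall r.(A\sqcup B))(a),\qquad (A\sqcap\neg B\sqcap\forall r.\bot)(u),\qquad(\neg A\sqcap B)(v),$$
$$r(b,u),\qquad r(b,v),\qquad r(v,u),\qquad r(v,v).$$

The concept $\forall r.(A\sqcup B)$ is a solution, because $b$ may have a further successor outside $A\sqcup B$.

In a model of $\mathcal K$, no headed concept holds at both $u$ and $v$. Each literal fails at one of them, and each existential restriction fails at $u$. By induction, each universal restriction with a headed filler fails at $v$. The cases of $\bot$ and conjunctions are immediate.

Let $C$ be reachable with $\mathcal K\models C(a)$, and take any model of $\mathcal K$. Add an element with the concept names of $b$ and exactly the successors $u$ and $v$, and interpret $a$ as this element. The result is still a model, so a branch of $C$ holds at $a$. This branch contains no universal restriction, so it holds at $b$ as well. Thus $\mathcal K\models C(b)$, and $C$ is not a solution. ∎

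Hence Propositions 2, 3 and 5 of [15] do not hold for the operator as printed. The gap is the induction step for $\forall r.C$ in the proof of Proposition 2, which assumes that the filler can be refined starting from $\top$. The later operator of [16] has seeds of the form $\forall r.\top$ and is not affected by this example.

## 7 Related Work

The closest work is the analysis by Lehmann and Hitzler of the combinations of properties that an $\mathcal{ALC}$ operator can have [14,16]. It continues work on clauses [12] and on $\mathcal{ALER}$ [2]. Their argument against finite, proper and weakly complete operators chooses a concept deeper than all refinements of $\top$. This is unavailable for infinite operators, and Theorem 1 extends their result from finite to regular sets. For $\mathcal{EL}$, in contrast, a finite, proper and complete operator exists [13]. These papers ask which operators exist. We know of no earlier study of the problem of deciding whether a given $\mathcal{ALC}$ operator is complete.

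A second line of work asks whether a learning problem has any solution, independently of an operator [9,10]. The sample complexity of refinement-based learners for $\mathcal{EL}$ is studied in [6]. For examples given as finite structures, it is decidable whether a grammar generates a separating modal formula [11]. Theorem 2 instead concerns all learning problems, under the open world semantics. Grammar-restricted synthesis is known to be undecidable for other logics, such as equality with uninterpreted functions [7].

In modal logic, Kuznetsov and Raţă studied fragments generated by finite sets of definable connectives, and Raţă proved expressibility undecidable for S4 [18]. A survey is given in [3]. Such connectives contain variables and may copy their arguments, which our rules and grammars cannot do. The relation $\le$ in the proof of Theorem 6 is a variant of the directed simulations of Kurtonina and de Rijke [20], and the compactness arguments around it are standard.

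## 8 Conclusions and Further Work

Over the empty TBox, a weakly complete $\mathcal{ALC}$ operator whose refinements of $\top$ are given by a grammar must make improper steps. Whether finitely many variable-free rules yield a complete operator, or a correct learner, is as hard as totality of programs. One useful class can be verified: for finite seed sets and the empty TBox, completeness reduces to polynomially many subsumption tests. Regular seed sets and TBoxes each make this problem undecidable.

Theorem 1 does not cover operators whose refinements of $\top$ are non-regular, as can happen when a definition copies subconcepts or consults a reasoner. Its proof also does not extend directly to number restrictions, since it deletes successors. We have not determined the exact degree of unsolvability in Theorem 5. For practice, the most useful next step would be to find classes of TBoxes for which the test of Theorem 4 can be adapted.
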